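# A short proof that standard separation reduces to primal separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *primal separation problem* for an integer polyhedron $P_I=\operatorname{conv}\{x\in\mathbb Z^n_+ : Ax\le b\}$, a cutting plane must pass through a prescribed integer point of $P_I$. A theorem of Letchford and Lodi says that one call to primal separation suffices for standard separation, in any family of such polyhedra that is closed under appending $b$ to $A$ as a new column.

We keep their construction and prove it correct by a single observation: the new column can be replaced by any feasible solution of the old system. The proof uses no polyhedral theory and covers unbounded and empty polyhedra. It also replaces a step of the original proof that is asserted without argument and does not hold as stated.

**Key words:** Integer programming, separation, primal separation, lifting.

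## 1 Introduction

Let $A\in\mathbb Z^{m\times n}$ and $b\in\mathbb Z^m$, and put

$$S=\{x\in\mathbb Z^n_+ : Ax\le b\},\qquad P_I=\operatorname{conv} S. \tag{1}$$

Cutting plane methods for optimizing over $P_I$ rely on the following task.

> **The standard separation problem:** *For a point $x^*\in\mathbb R^n_+$, either produce a cut, meaning a linear inequality that holds on $P_I$ and fails at $x^*$, or determine that there is no cut.*

Primal methods also maintain a feasible integer point, and they need cuts through that point.

> **The primal separation problem:** *For $x^*\in\mathbb R^n_+$ and $\bar x\in S$, either produce a primal cut, meaning a cut that holds with equality at $\bar x$, or determine that there is no primal cut.*

The second problem reduces to the first (Padberg and Grötschel 1985; Letchford and Lodi 2002). For 0-1 polytopes, Eisenbrand et al. (2003) obtained a converse that uses polynomially many calls. The main general result of Letchford and Lodi (2003), their Theorem 1, is a converse that uses one call. It allows general integer variables, but requires a closure property of the family of polyhedra. Brandl and Schulz (2023) review these results. We know of no proof of the theorem other than the original one.

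The reduction appends a variable $t$ with column $b$, and the substance of the theorem is that some cut survives this extension as a primal cut. Checking this by lifting means considering the systems $Ax\le(1-t)b$ for $t=1,2,\dots$. We avoid these systems altogether. If $y\in S$, the map $(x,t)\mapsto x+ty$ sends every solution of the extended system back into $S$, where the cut is already known to hold.

Section 2 gives the proof and compares it with the original. Section 3 treats explicitly binary variables, for which the same construction needs an extra assumption. Section 4 concludes.

A polyhedron is always given by its data $(A,b)$. As in Letchford and Lodi (2003), a *transformation*, or Karp reduction, is a polynomial-time reduction that makes one call. We use freely that a linear inequality holds on a set if and only if it holds on the convex hull of that set.

Finally, we record where the ingredients come from. The extended polyhedron, the two query points and the form of the lifted inequality are due to Letchford and Lodi (2003). Adding feasible solutions for different right-hand sides is the classical argument for the superadditivity of the value function (see Blair and Jeroslow 1982; Nemhauser and Wolsey 1988). Linear maps are used to compare the cones of tight inequalities of different polyhedra by Walter and Weltge (2018, Proposition 2). Our contribution is to apply these familiar ideas to the reduction. The proof invokes no result from these sources.

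## 2 Primal separation for general integer polyhedra

### 2.1 The transformation

With $S$ and $P_I$ as in (1), define

$$S'=\{(x,t)\in\mathbb Z^n_+\times\mathbb Z_+ : Ax+tb\le b\},\qquad P_I'=\operatorname{conv}S'. \tag{2}$$

**Theorem 1** (Letchford and Lodi 2003). *Consider a family of integer polyhedra that contains $P_I'$ whenever it contains $P_I$. Standard separation for this family can be transformed to primal separation for this family.*

*Proof.* Call primal separation on $P_I'$, with the point $(x^*,0)$ and with $\bar x=(0,1)\in S'$. If it returns $\alpha x+\gamma t\le\delta$, output $\alpha x\le\delta$. This is a cut because $S\times\{0\}\subseteq S'$. Otherwise, report that there is no cut.

It remains to show that if a cut $\alpha x\le\beta$ exists, then so does a primal cut. If $S$ is empty, $t\ge1$ is a primal cut. If not, lower $\beta$ to $\sup_{y\in S}\alpha y$. For all $(x,t)\in S'$ and $y\in S$,

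$$A(x+ty)\le Ax+tb\le b. \tag{3}$$

Hence $x+ty\in S$, and so $\alpha x+t\,\alpha y\le\beta$. As $t\ge0$, taking the supremum over $y$ gives

$$\alpha x+\beta t\le\beta\qquad\text{for all }(x,t)\in S'. \tag{4}$$

This inequality is tight at $(0,1)$ and fails at $(x^*,0)$. □

The supremum is never computed: the transformation only copies a column and deletes a coefficient. The proof is unchanged if cuts must be rational. Indeed, for rational $\alpha$ the numbers $\alpha y$ have a common denominator, so their finite supremum is rational.

**Corollary 1.** *Standard separation can be transformed to primal separation for each of these families: set packing, set covering, set partitioning and general integer knapsack polyhedra, and all polyhedra of the form (1).*

*Proof.* In each case, appending the right-hand side as a column gives a system of the same type. □

The proof of Theorem 1 uses only two properties of $\mathbb Z^n_+$: it contains $0$, and it is closed under addition. It therefore also applies when some of the variables $x_j$ are continuous or unrestricted in sign, with $t$ still a non-negative integer.

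### 2.2 Comparison with the original proof

The original proof describes the same query and then asserts an equivalence, without argument: $\alpha x\le\beta$ is a cut exactly when $\alpha x+\beta t\le\beta$ is a primal cut. It is consequently a few lines shorter in print than the proof above. The equivalence is evident when $S'$ consists of $S\times\{0\}$ and $\bar x$ alone, but it is false in the generality of the theorem.

*Example 1.* For the system $x_1\le0$ we have $S=\{0\}$ and $S'=\{0\}\times\mathbb Z_+$. The inequality $x_1\le1$ is a cut for $x^*=2$. However, $x_1+t\le1$ fails at $(0,2)\in S'$.

*Example 2.* For the equation $2x_1-2x_2=1$, written as two inequalities, $S$ is empty. Thus $x_1\le\beta$ is a cut for $x^*=(1/2,0)$ whenever $\beta<1/2$. However, $x_1+\beta t\le\beta$ fails at $(1,1,1)\in S'$ for every $\beta$.

These examples explain the two preliminary steps in our proof, namely lowering $\beta$ and setting aside the empty case.

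After those steps, the validity of (4) still needs an argument. A direct check meets three different situations:

- for $t=0$, the original system;
- for $t=1$, the homogeneous system $Ax\le0$, which must be related to the recession directions of $P_I$;
- for $t\ge2$, systems whose right-hand sides are negative multiples of $b$.

The single line (3) handles all three, without recession cones, duality or the existence of optimal solutions.

## 3 Primal separation for 0-1 polytopes

Letchford and Lodi (2003, Theorem 2) also state a variant with explicitly binary variables, and refer to the proof of Theorem 1 for it. The sets involved are

$$B=\{x\in\{0,1\}^n: Ax\le b\},\qquad B'=\{(x,t)\in\{0,1\}^{n+1}: Ax+tb\le b\}.$$

**Corollary 2.** *Suppose that $x=0$ is the only 0-1 solution of $Ax\le0$. Then standard separation of $x^*$ from $\operatorname{conv}B$ is solved by one call to primal separation on $\operatorname{conv}B'$, with the points $(x^*,0)$ and $\bar x=(0,1)$.*

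*Proof.* By assumption, $B'=(B\times\{0\})\cup\{\bar x\}$. Add the rows $x_j\le1$ to the system in (1), so that $S=B$. In (2) they become $x_j+t\le1$, so that $S'=B'$. The call is therefore the one made in the proof of Theorem 1. □

The assumption holds for 0-1 knapsack polytopes with positive weights. It also holds for every system that lists the bounds $x_j\le1$ among its rows. Without it, the call can give the wrong answer.

*Example 3.* Take the single row $x_1+x_2-2x_3\le1$, so that $B=\{0,1\}^3\setminus\{(1,1,0)\}$. The inequality $x_1+x_2-x_3\le1$ is a cut for $x^*=(1,1,1/2)$. The set $B'$ contains

$$u=(1,0,0,0),\qquad v=(0,1,0,0),\qquad w=(1,1,1,1),$$

and, with $\bar x=(0,0,0,1)$,

$$(x^*,0)-\bar x=\tfrac12\big[(u-\bar x)+(v-\bar x)+(w-\bar x)\big].$$

Every inequality that holds on $B'$ and is tight at $\bar x$ therefore holds at $(x^*,0)$. So there is no primal cut.

This example concerns the construction only. We do not decide whether another transformation works for every family of 0-1 systems that is closed under appending $b$. Theorem 1 is unaffected.

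## 4 Conclusion

The transformation of Letchford and Lodi works because the appended column can be exchanged for any feasible solution. This observation gives a short and complete proof of their Theorem 1, with no assumption on boundedness, feasibility or the signs of the data. For binary variables, the same argument applies when the upper bounds are treated as rows and extended along with the rest of the system.
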